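# The Exact Separation Threshold for Counting the Modes of a Hölder Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henneuse showed that the modes of a piecewise $(L,\alpha)$-Hölder density on $[0,1]^d$, $0<\alpha\le1$, can be counted when their separation $h_0$ is large compared with $(\log n/n)^{1/(2\alpha+d)}$, and cannot when it is small compared with $n^{-1/(2\alpha+d)}$. We locate the transition exactly, with an explicit constant, in two settings. The first is Henneuse's whole class in dimension one, jumps included. The second, in every dimension $d\ge2$, consists of the Hölder-continuous densities whose modes stay $2h_0$ away from the boundary. There, counting an unrestricted number of modes takes asymptotically four times as many observations as deciding between one and two. The constant comes from a sharp $L^2$ inequality: the cheapest way to remove a mode is to cut off part of its summit and build a straight ridge across the surrounding valley. We also show that a jump (for $d\ge2$) or modes on the boundary (for $d\ge3$) can strictly raise the threshold.

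## 1 Introduction

The number of modes is one of the first things one asks of a density, and in modal clustering it is the number of clusters [4]. Data alone cannot bound it from above [8], so every recovery guarantee assumes that the modes are pronounced enough. For a single mode, a power-law decay around it determines the minimax rate [1]. For several modes, Dasgupta and Kpotufe [6], Jiang and Kpotufe [15] and Sinha and Tosh [18] also require sufficiently deep and wide valleys.

Henneuse [13] asked how pronounced the modes have to be. His densities are piecewise $(L,\alpha)$-Hölder, and each mode $x$ satisfies
$$f(x)-f(y)\ge C\|x-y\|^\alpha\qquad\text{whenever }\|x-y\|<h_0.\tag{1}$$
He proves that a thresholded persistence diagram counts the modes consistently if $h_0\gg(\log n/n)^{1/(2\alpha+d)}$. He also proves that no method does so if $h_0\ll n^{-1/(2\alpha+d)}$ [13, Theorem 4.2 and Proposition 4.4]. These bounds leave a logarithmic gap, and they do not say whether the transition is abrupt.

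Exact constants are known for related problems, including sup-norm estimation [9, 16], sup-norm testing [17], and testing sign or monotonicity on the line [10, 11]. They come from convex extremal problems. Multivariate multiscale tests for modes are developed in [12], but we know of no exact constant for counting modes. One difficulty is that the functions without a mode in a given region do not form a convex set. Another is that, for $d\ge2$, a thin bridge can remove a mode without touching its summit, an obstacle familiar from cluster tree estimation [5].

### Contribution

We compute the least squared $L^2$ distance needed to remove a mode satisfying (1) within a Hölder ball. It equals $IL^2h_0^{2\alpha+d}$, where $I$ is the minimum of an explicit function of one variable (Proposition 4.1). For densities bounded by an attainable level $\kappa$, we deduce that the critical separation is
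$$h_0^*=\left(\frac{2d\,\kappa\,(1+\sqrt\gamma)^2}{(2\alpha+d)\,L^2I}\cdot\frac{\log n}{n}\right)^{1/(2\alpha+d)}.$$

- For $d\ge2$, this holds for Hölder-continuous densities with at most $n^{\gamma d/(2\alpha+d)+o(1)}$ modes, $0\le\gamma\le1$, all at distance at least $2h_0$ from the boundary (Theorem 4.2). The lower bound applies a fortiori to the class of [13].
- For $d=1$, it holds with $\gamma=1$ for the whole class of [13] (Theorem 4.3).

Below $(1-\varepsilon)h_0^*$ no estimator is uniformly consistent. Above $(1+\varepsilon)h_0^*$ one procedure succeeds without knowing $C$, $h_0$, $\kappa$ or $\gamma$. Proposition 4.4 gives larger lower bounds when jumps or boundary modes are allowed.

The procedure selects the function with the fewest modes among those that fit the data, a principle due to Donoho [8] and developed by Davies and Kovac [7]. The factor $(1+\sqrt\gamma)^2$ is known from exact variable selection [3, 14], and the largest value of the density enters as it does in [16]. The main new step is the solution of the non-convex extremal problem, together with densities that realize it at many places without creating unwanted modes.

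Sections 2 and 3 collect the tools and the assumptions. Section 4 states the results and Section 5 proves them. Section 6 evaluates the constant in an example. Two probabilistic lemmas are proved in the Appendix.

## 2 Background

### 2.1 Modes and superlevel sets

The norm is Euclidean, $B(x,r)$ is the open ball, and $d_A$ is the distance to a set $A$. A **mode** of $g:[0,1]^d\to\mathbb R$ is a local maximizer, not necessarily strict. We write $k(g)$ for the number of modes.

**Lemma 2.1.** *If $g$ is upper semicontinuous and $k(g)<\infty$, every connected component of $\{g\ge\lambda\}$ contains a mode.*

*Proof.* The set $\{g\ge\lambda\}$ is compact. A maximizer of $g$ on a nonempty, relatively open and closed subset is a mode. So a partition into such subsets has at most $k(g)$ parts. In a partition with the most parts, each part is connected, hence is a component. ∎

### 2.2 Probabilistic tools

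Let $Y_1,\dots,Y_n$ be independent and centered. If $|Y_i|\le b$ and $\operatorname{Var}Y_i\le v$, Bernstein's inequality gives
$$\mathbb P\Big(\frac1n\sum_iY_i\ge t\Big)\le\exp\Big(-\frac{nt^2}{2v+2bt/3}\Big).$$
The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_iY_i|^t\le2\sum_i\mathbb E|Y_i|^t$ for $1\le t\le2$.

Let $P_0,P_1$ be the laws of Poisson processes on a bounded set, with intensities $\nu_0,\nu_1$ bounded away from $0$ and $\infty$. Then $\Lambda=\log(dP_1/dP_0)$ satisfies
$$\log\mathbb E_0e^{t\Lambda}=\int\big(\nu_1^t\nu_0^{1-t}-t\nu_1-(1-t)\nu_0\big).\tag{2}$$

## 3 Framework

We observe $n$ independent points from a density $f$ on $[0,1]^d$. The parameters $0<\alpha\le1$ and $0<C<L$ are fixed, and $c=C/L$. A function is $(L,\alpha)$-Hölder if $|f(x)-f(y)|\le L\|x-y\|^\alpha$. We use the following assumptions.

- **H1 (regularity).** For $d\ge2$, $f$ is $(L,\alpha)$-Hölder on the cube. For $d=1$, there are *break points* $0=b_0<\dots<b_l=1$, spaced at least $2R_\mu$ apart, such that $f$ is $(L,\alpha)$-Hölder on each *piece* $(b_{i-1},b_i)$. At a break point, $f$ equals its largest one-sided limit.
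- **H2 (separation).** Every mode of $f$ satisfies (1). Distinct modes are then at least $h_0$ apart.
- **H3 (interior modes, only for $d\ge2$).** Every mode is at distance at least $2h_0$ from the boundary of the cube.

H2 is Assumption A4 of [13]. For $d=1$, H1 is equivalent to A1–A3 of [13], with $0$ and $1$ counted as boundary points as in [13, Appendix E]. For $d\ge2$, it is the case of a single piece.

For $d=1$, let $\ell$ be the shortest possible length of a piece. Thus $\ell=2R_\mu$ if $0<R_\mu\le1/4$, and $\ell=1$ if $1/4<R_\mu\le1/2$. Put $Q=[0,\ell]$ if $d=1$ and $Q=[0,1]^d$ otherwise, and define $\bar\kappa>1$ by
$$\int_Q(\bar\kappa-L\|y\|^\alpha)_+\,dy=1.$$
Among centers lying in a cube, a vertex minimizes the integral of a radially decreasing function over that cube. Hence every density satisfying H1 is bounded by $\bar\kappa$. We fix $\kappa\in(1,\bar\kappa]$ and define two classes.

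- For $d=1$, $\mathcal S_1(h_0)$ consists of the densities $f\le\kappa$ satisfying H1 and H2.
- For $d\ge2$, $\mathcal H_d(h_0,K)$ consists of the densities $f\le\kappa$ satisfying H1–H3 and $k(f)\le K$.

Both classes grow as $h_0$ decreases. The choices $\kappa=\bar\kappa$ and $K=\infty$ impose no restriction. In particular, for $\kappa=\bar\kappa$, the class $\mathcal S_1(h_0)$ is the class $S_1(L,\alpha,\mu,R_\mu,C,h_0)$ of [13].

We parametrize the separation by $T>0$ through
$$N=n^{d/(2\alpha+d)},\qquad h_n(T)=\Big(\frac{2\kappa T\log N}{L^2n}\Big)^{1/(2\alpha+d)}.\tag{3}$$

## 4 Procedure description and results

### 4.1 The cost of removing a mode

In units where $L=h_0=1$, the least depth of the valley at distance $r$ from a mode is
$$\psi(r)=\max_{0\le t\le1}\big(ct^\alpha-|r-t|^\alpha\big)=\begin{cases}cr^\alpha,&r\le1,\\ c-(r-1)^\alpha,&r\ge1.\end{cases}$$
This function is $(1,\alpha)$-Hölder and at most $cr^\alpha$. For $0\le a<c$, the set $\{\psi>a\}$ is the open interval with endpoints
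$$r_-(a)=(a/c)^{1/\alpha}<1,\qquad r_+(a)=1+(c-a)^{1/\alpha}<2.$$
Let $D=\{te_1:t\ge0\}$. We define the summit cost, the ridge cost and their best combination by
$$I_s(a)=\int_{\mathbb R^d}(a-\|z\|^\alpha)_+^2\,dz,\qquad I_r(a)=\int_{\mathbb R^d}\big(\psi(\|z\|)-a-d_D(z)^\alpha\big)_+^2\,dz,$$
$$I=\min_{0\le a\le c}\big(I_s(a)+I_r(a)\big)>0.\tag{4}$$
The first term pays for lowering the summit by $a$. The second pays for a ridge along $D$ at the lowered level. Since $I_s'(0)=0>I_r'(0)$ and $I_s'(c)>0=I_r'(c)$, every minimizer lies in $(0,c)$. Neither operation is therefore optimal alone.

Given $h>0$, put
$$\mathcal E_x(f,g)=\frac1{L^2h^{2\alpha+d}}\int_{B(x,2h)\cap[0,1]^d}\min\big(|f-g|,Lh^\alpha\big)^2.$$
Call a mode $x$ of $f$ *singular* if $d=1$ and $B(x,2h)$ contains a break point of $f$.

**Proposition 4.1.** *Let $f$ and $g$ be functions satisfying H1, with $k(g)<\infty$. Let $f$ satisfy H2, and H3 if $d\ge2$, with $h_0=h$. If $d=1$, assume $4h\le\ell$. Suppose that $\mathcal E_x(f,g)<I$ at every nonsingular mode $x$ of $f$, and that $\mathcal E_x(f,g)<I/2$ at every singular one. Then there is an injection from the modes of $f$ to the modes of $g$ that moves each point by less than $2h$.*

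The construction in Section 5.3 shows that $I$ cannot be replaced by a larger number.

### 4.2 The procedure

Let $q=\lceil\log\log n\rceil$ and $w=1/\lceil q(n/\log n)^{1/(2\alpha+d)}\rceil$, and divide the cube into cells of side $w$. A *window* is a cube made of $q^{2d}$ cells. For fixed $T$ we have $w\ll h_n(T)\ll q^2w$, so cells are much smaller than a critical mode and windows are much larger.

Let $\hat f$ be the histogram on this grid, let $\hat\kappa=\max\hat f$, and let $\Pi$ denote averaging over each cell. A function $g$ satisfying H1 is *compatible* if, for every window $W$,
$$\|\hat f-\Pi g\|_{L^2(W)}^2\le\frac{2\hat\kappa}{n}\Big(\log w^{-d}+2\sqrt{\log n}\Big).\tag{5}$$
Let $\hat g$ be a compatible function with the fewest modes, and set $\hat k=k(\hat g)$. If no compatible function has finitely many modes, set $\hat k=0$. These choices depend only on the cell counts, so they are measurable. They use $L$, $\alpha$ and, for $d=1$, $R_\mu$.

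### 4.3 Exact thresholds

For a class $\mathcal F$, let
$$\mathcal R_n(\mathcal F)=\inf_{\tilde k}\sup_{f\in\mathcal F}\mathbb P_f\big(\tilde k\ne k(f)\big),$$
where the infimum is over all estimators.

**Theorem 4.2.** *Let $d\ge2$. Let $K_n\in\{2,3,\dots,\infty\}$ satisfy $\min(1,\log K_n/\log N)\to\gamma$. Put $\mathcal F_n=\mathcal H_d(h_n(T),K_n)$ and $T^*=(1+\sqrt\gamma)^2/I$.*

1. *If $T<T^*$, then $\liminf\mathcal R_n(\mathcal F_n)\ge1/2$. If also $\gamma>0$, then $\mathcal R_n(\mathcal F_n)\to1$.*
2. *If $T>T^*$, the following holds with probability tending to one, uniformly over $\mathcal F_n$: $\hat k=k(f)$, and the modes of $\hat g$ can be paired with those of $f$ at distances less than $2h_n(T)$.*

**Theorem 4.3.** *Let $d=1$ and $\mathcal F_n=\mathcal S_1(h_n(T))$. If $T<4/I$, then $\mathcal R_n(\mathcal F_n)\to1$. If $T>4/I$, the conclusion of Theorem 4.2(2) holds.*

Thus, on the line, jumps affect the threshold only through the largest value $\bar\kappa$ that the density can take. In higher dimensions, the restrictions in Theorem 4.2 do matter. Put
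$$J=\min_{0\le a\le c}\big(\tfrac12I_s(a)+I_r(a)\big).$$
As the minimizers in (4) are positive, $J<I$.

**Proposition 4.4.** *Let $d\ge2$.*

1. *Enlarge $\mathcal H_d(h_n(T),\infty)$ by dropping H3. Then $\mathcal R_n\to1$ for $T<2^{d+1}/(dI)$. This bound exceeds $4/I$ when $d\ge3$.*
2. *Enlarge $\mathcal H_d(h_n(T),2)$ by allowing $f$ to be $(L,\alpha)$-Hölder only on each side of some hyperplane, and equal on that hyperplane to the larger limit. Then $\liminf\mathcal R_n\ge1/2$ for $T<1/J$. This bound exceeds $1/I$.*

## 5 Proofs of main results

### 5.1 Proof of Proposition 4.1

We first show that no ridge is cheaper than a straight one.

**Lemma 5.1.** *Let $d\ge2$ and $0\le a<c$. Suppose that a compact set $\Gamma$ meets the sphere $\Sigma_t=\{\|z\|=t\}$ for every $t\in(r_-(a),r_+(a))$. Then*
$$\int_{\mathbb R^d}\big(\psi(\|z\|)-a-d_\Gamma(z)^\alpha\big)_+^2\,dz\ge I_r(a).$$

*Proof.* Use polar coordinates and the layer-cake formula on each sphere. It suffices to show that $\Sigma_r\cap\{d_\Gamma\le\rho\}$ has at least the area of $\Sigma_r\cap\{d_D\le\rho\}$ whenever $0\le\rho^\alpha<\psi(r)-a$.

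For such $\rho$ we have $\rho<r$. With $t=\sqrt{r^2-\rho^2}$,
$$\Sigma_r\cap\{d_D\le\rho\}=\Sigma_r\cap\{z_1\ge t\}=\Sigma_r\cap\overline B(te_1,\rho).$$
Since $r-t\le\rho$, we have $\psi(t)\ge\psi(r)-\rho^\alpha>a$. So $\Gamma$ contains a point $y$ of norm $t$. The cap $\Sigma_r\cap\overline B(y,\rho)$ is congruent to the one displayed, and it lies in $\{d_\Gamma\le\rho\}$. ∎

*Proof of Proposition 4.1.* Rescale space by $h$ and values by $Lh^\alpha$, so that $L=h=1$ and $C=c$. A singular mode has exactly one break point at distance less than $2$. Say that the mode is of type A if this distance is less than $1$, and of type B otherwise.

**Envelopes.** Fix a mode $x$ and let $m=f(x)$. If $d\ge2$, let $P_x$ be the whole domain. If $d=1$, let $P_x$ be the closure of a piece along which $f$ tends to $m$ at $x$. Then
$$f(z)\ge m-\|z-x\|^\alpha\quad\text{for }z\in P_x,\tag{6}$$
$$f(z)\le m-\psi(\|z-x\|)\quad\text{for }\|z-x\|<2,\tag{7}$$
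except that for type B we claim (7) only when $\|z-x\|<1$. Inside the unit ball, (7) is H2. Outside it, compare $z$ with the point of the segment $[x,z]$ at distance $t$ from $x$, and let $t\uparrow1$. Note also that $P_x$ contains $B(x,1)$, except for type A, where it contains one half of this interval.

**The summit.** Define
$$a=a_x=\min_{y\in P_x}\max\big(\|y-x\|^\alpha,\ m-g(y)\big),\qquad\lambda_x=m-a_x.$$
The minimum is attained at some $y_x$, because $g$ is upper semicontinuous. If $z\in P_x$ and $\|z-x\|^\alpha<a$, then $g(z)\le m-a$. By (6),
$$f(z)-g(z)\ge a-\|z-x\|^\alpha.$$
So the set $\{f>g\}$ contributes at least $I_s(\min(a,c))$ to $\mathcal E_x(f,g)$, or half of that for type A. Since $I_r(c)=0$, we have $I_s(c)\ge I$. The hypothesis on $\mathcal E_x$ therefore forces $a<c$.

**The ridge.** Let $\Gamma_x$ be the component of $\{g\ge\lambda_x\}$ that contains $y_x$. Put $\rho_x=1$ for type B and $\rho_x=r_+(a)$ otherwise. We claim that
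$$\Gamma_x\subset B(x,\rho_x).\tag{8}$$
Suppose not. Since $\|y_x-x\|\le a^{1/\alpha}\le r_-(a)$, the connected set $\Gamma_x$ meets every sphere about $x$ with radius in $(r_-(a),\rho_x)$.

If $d\ge2$, the Hölder property of $g$ and (7) give, on $B(x,2)$,
$$g(z)-f(z)\ge\psi(\|z-x\|)-a-d_{\Gamma_x}(z)^\alpha.$$
By Lemma 5.1 and H3, the set $\{g>f\}$ contributes at least $I_r(a)$ to $\mathcal E_x(f,g)$.

If $d=1$, then $\Gamma_x$ is an interval covering all these radii on one side of $x$. By (7), the contribution is at least $\int_0^{\rho_x}(\psi-a)_+^2$. This equals $I_r(a)$, except for type B. For type B it is at least $I_r(a)/2$, because $\psi(1-u)\ge c-u^\alpha=\psi(1+u)$ for $u\in[0,1]$.

Adding the summit and ridge contributions gives $\mathcal E_x\ge I$, or $\mathcal E_x\ge I/2$ for a singular mode. This contradiction proves (8).

**Distinct modes give disjoint components.** Suppose that $\Gamma_x$ meets $\Gamma_{x'}$, with $\lambda_x\le\lambda_{x'}$. Then $\Gamma_{x'}\subset\Gamma_x$, so $\|y_{x'}-x\|<\rho_x$ by (8).

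By (6) at $x'$, we have $f\ge\lambda_{x'}\ge\lambda_x$ on the segment $[x',y_{x'}]$. By (7) at $x$, we have $f<\lambda_x$ on the shell $r_-(a_x)<\|z-x\|<\rho_x$. The segment avoids this shell and has an endpoint in $B(x,\rho_x)$, so it lies in $\overline B(x,r_-(a_x))$. Hence $\|x'-x\|<1$, and H2 gives $x'=x$.

By Lemma 2.1, each $\Gamma_x$ contains a mode of $g$. Since $\rho_x<2$, this gives the injection. ∎

### 5.2 Proof of the upper bounds

The following lemma is proved in Appendix A.

**Lemma 5.2.** *Let $f$ be a density satisfying H1, and let $\mathcal W$ be a nonempty deterministic set of windows. With probability tending to one, uniformly in $f$ and $\mathcal W$,*
$$\max_{W\in\mathcal W}\|\hat f-\Pi f\|_{L^2(W)}^2\le\frac{2\|f\|_\infty}{n}\Big(\log|\mathcal W|+\sqrt{\log n}\Big).$$

Set $\gamma=1$ if $d=1$. Let $T>(1+\sqrt\gamma)^2/I$ and $h=h_n(T)$. By (3),
$$\tau^2:=\frac{2\kappa\log N}{n}=\frac{L^2h^{2\alpha+d}}{T}.$$
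For each mode $x$ of $f$, choose a window $W_x$ containing $B(x,2h)\cap[0,1]^d$. We apply Lemma 5.2 to three sets:

- all windows, of which there are at most $w^{-d}=N^{1+o(1)}$;
- the windows $W_x$, of which there are at most $N^{\gamma+o(1)}$;
- the windows of the singular modes, if any, of which there are $O(1)$.

We work on the intersection of these events. All error terms below are uniform in $f$.

The first event gives $\|\hat f-\Pi f\|_\infty=O(\sqrt{\log n/(nw^d)})$. By H1, $\max\Pi f=\|f\|_\infty-O(w^\alpha)$. Hence $\hat\kappa=\|f\|_\infty+o(1/\log n)$. Since $\|f\|_\infty\ge1$, the density $f$ satisfies (5) for large $n$. Therefore $\hat k\le k(f)$.

Next, (5) for $\hat g$ and the second event give
$$\|\Pi(f-\hat g)\|_{L^2(W_x)}\le(1+\sqrt\gamma+o(1))\,\tau.$$
On a cell containing no break point of $f$ or $\hat g$, the function $f-\hat g$ differs from its average by $O(w^\alpha)=o(h^\alpha)$. The other cells exist only when $d=1$, and their total length is $O(w)=o(h)$. Because of the truncation in $\mathcal E_x$, they contribute $o(1)$. Thus
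$$\mathcal E_x(f,\hat g)\le(1+\sqrt\gamma)^2/T+o(1)<I.$$
At a singular mode, the third event improves this bound to $1/T+o(1)<I/2$. Proposition 4.1 now gives $\hat k\ge k(f)$, together with the pairing. ∎

### 5.3 Proof of the lower bounds

We place many sites on a plateau of height close to $\kappa$. Each site carries either an extremal mode or its cheapest replacement. Since H2 constrains every local maximizer, we must also ensure that no other local maximizer appears.

Fix $T$ and put $h=h_n(T)$. Fix $\kappa'\in(1,\kappa)$, $c'\in(c,1)$ and $\eta\in(0,1)$, which will be taken close to $\kappa$, $c$ and $0$.

#### 5.3.1 Ingredient 1: local patterns

Let $a\in(0,c)$, and let $\tilde\psi$ be $\psi$ with $c'$ in place of $c$. Writing $r=\|z\|$, set
$$u_0(z)=\max\big\{-(\tilde\psi(r)-a)_+,\ -d_D(z)^\alpha\big\},$$
$$u_1(z)=(1-\eta)(a-r^\alpha)_++\eta(a-c'r^\alpha)_+-(\tilde\psi(r)-a)_+.$$
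Let $u_2$ be $u_1$ with its first term multiplied by $\mathbf 1\{z_1\ge0\}$. All three vanish for $r\ge2$.

The function $u_0$ is $(1,\alpha)$-Hölder. So is $u_1$, as a convex combination of the functions
$$\min\{(a-\beta r^\alpha)_+,\ a-\tilde\psi(r)\},\qquad\beta\in\{1,c'\}.$$
Likewise, $u_2$ agrees on each side of $\{z_1=0\}$ with a $(1,\alpha)$-Hölder function that vanishes for $r\ge2$. For $i=1,2$ and $r\le1$, we have $u_i(0)-u_i(z)\ge c'r^\alpha$.

Where $c'r^\alpha\le a$, we have $u_0=0$. Elsewhere, $u_0-u_1=(\tilde\psi(r)-a-d_D(z)^\alpha)_+$. Hence, as $c'\to c$ and $\eta\to0$,
$$\|u_1-u_0\|_2^2\to I_s(a)+I_r(a),\qquad\|u_2-u_0\|_2^2\to\tfrac12I_s(a)+I_r(a).\tag{9}$$

We now identify the modes after adding a tilt $\epsilon z_1$, with $\epsilon>0$ small.

*Case $d\ge2$.* Take $z\notin D$ and rotate it slightly toward $D$, within the half-plane bounded by $\mathbb Re_1$ that contains $z$. If $z\in-D$, use the half-plane containing $e_2$. This strictly increases $z_1$ and decreases none of the $u_i$. So all modes lie on $D$.

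On $D$ we have $u_0=0$, so the tilted $u_0$ has no mode. Along $D$, the function $u_1=u_2$ decreases at rate at least $\eta c'\alpha$ on $[0,1]$, and is nondecreasing afterwards. So the tilted $u_1$ and $u_2$ have exactly one mode, at $0$. The same argument works on $\{z_2,\dots,z_d\ge0\}$, since the rotations stay in that set.

*Case $d=1$.* Rotations are unavailable, so we attach a permanent mode to each site. With $Z=2+2^{1/\alpha}$, replace $u_i$, for $i=0,1$, by
$$c'-a+\max\Big\{a-c',\ \ 1-|z-Z|^\alpha,\ \ \min\big(u_i(\max(z,-1)),\ 1-(z-Z)_+^\alpha\big)\Big\}.$$
This function is $(1,\alpha)$-Hölder. It vanishes for $z\le-1$, equals $c'-a+u_i$ on $[-1,2]$, and is nondecreasing on $[2,Z]$. After $Z$, it decreases at a rate bounded away from zero until it reaches $0$, where it stays. On $[Z-1,Z+1]$ it is a constant minus $|z-Z|^\alpha$.

The difference $u_1-u_0$ is unchanged. The new $u_0$ is nondecreasing up to $Z$, so after tilting its only mode is $Z$. The modes of the new, tilted $u_1$ are $0$ and $Z$.

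In both cases the patterns are bounded by $2$ in absolute value, and have compact support in $B(0,A)$, where $A=3+2^{1+1/\alpha}$.

#### 5.3.2 Ingredient 2: from patterns to densities

Let $j=0$ and let $E$ be the interior of $Q$. For Proposition 4.4(1), take instead $j=d-1$ and the edge $E=\{te_1:0<t<1\}$.

Since $1<\kappa'<\bar\kappa$, we can choose $o\in E$ near the origin, $L'\in(C/c',L)$ near $L$, and small $\rho,\sigma>0$, such that
$$\int_Q(\kappa'-L's^\alpha)_++\sigma\sqrt d<1<\kappa'-\sigma\sqrt d,\qquad s(x)=(\|x-o\|-\rho)_+.\tag{10}$$
We also require that $\sigma\le\alpha L'd^{(\alpha-1)/2}$, and that $B(o,2\rho)$ meets only those facets of $Q$ that contain $o$. Define
$$V=\kappa'-\min(L's^\alpha,\ b+\sigma s)\ \text{ on }Q,\qquad V=\kappa'-b-\sigma s\ \text{ on }[0,1]^d\setminus Q.$$
The second region is empty for $d\ge2$. By (10) and the intermediate value theorem, some $b\in[0,\kappa'-\sigma\sqrt d]$ makes $V$ a density. It satisfies H1 with constant $L'$ and equals $\kappa'$ on $\overline B(o,\rho)$. Outside that ball, it decreases radially at rate at least $\sigma$.

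Let $x^*=o+\rho e_1$. Put
$$V_h(x)=\max\big\{V(x),\ \kappa'+L'(h^\alpha-\|x-x^*\|^\alpha)\big\}$$
on $Q$, and $V_h=V$ elsewhere. Then $0\le V_h-V\le L'h^\alpha$.

Choose $M\asymp h^{-(d-j)}$ points $o_i\in E\cap B(o,\rho/2)$, at mutual distances at least $(2A+4^{1/\alpha})h$. The sites are the sets $B_i=B(o_i,Ah)\cap[0,1]^d$. For $\omega\in\{0,1\}^M$, write $|\omega|=\sum_i\omega_i$ and set
$$F_\omega(x)=V_h(x)+\frac{x_1}{n}+L'h^\alpha\sum_{i=1}^Mu_{\omega_i}\Big(\frac{x-o_i}{h}\Big),\qquad f_\omega=\frac{F_\omega}{\int F_\omega}.$$

**Lemma 5.3.** *For large $n$, each $f_\omega$ is a density bounded by $\kappa$. It satisfies H1 and H2 with $h_0=h$, and H3 if $j=0$. It has $1+|\omega|$ modes if $d\ge2$, and $1+M+|\omega|$ modes if $d=1$.*

*If $d\ge2$, $j=0$, $|\omega|\le1$ and $u_2$ replaces $u_1$, then $f_\omega$ has $1+|\omega|$ modes and belongs to the class of Proposition 4.4(2).*

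*Proof.* Uniformly in $\omega$, we have $F_\omega=V+o(1)$. Also $F_\omega\ge V$ outside the sites, and $V=\kappa'$ on them. So $\int F_\omega\to1$, and $0\le f_\omega\le\kappa$ for large $n$.

By the spacing of the sites, the last term of $F_\omega$ is $(L',\alpha)$-Hölder. It is $O(h^\alpha)$ and vanishes outside $B(o,5\rho/8)$, whereas $V_h$ is constant on $B(o,3\rho/4)$. These two terms can therefore both vary only between points at least $\rho/8$ apart. So $f_\omega$ satisfies H1 with constant $L'+o(1)<L$. With $u_2$, the same argument applies on each side of the hyperplane through the modified site.

Consider a mode outside the sites. It lies in $Q$, because $F_\omega$ is strictly decreasing on the rest of the domain. A mode of a maximum of two functions is a mode of one of them. The tilted cone in $V_h$ has only the mode $x^*$. The same holds for $V+x_1/n$: outside $\overline B(o,\rho)$ it increases toward $o$, and on that ball it is linear. Inside the sites, Section 5.3.1 applies with $\epsilon=h^{1-\alpha}/(nL')\to0$. This gives the stated numbers of modes.

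Each of these modes satisfies (1) with constant at least $L'c'-o(1)>C$. If $j=0$, they all stay a fixed positive distance from the boundary. ∎

#### 5.3.3 Ingredient 3: the information in one site

Write $\mathbf 0$ and $\mathbf 1$ for the constant vectors $\omega$. The patterns are even in $z_2,\dots,z_d$, and $\log M\sim\frac{d-j}{d}\log N$. So (3) gives
$$\frac n{\kappa'}\int_{B_i}(F_{\mathbf 1}-F_{\mathbf 0})^2=(2\theta+o(1))\log M,\qquad\theta=T\,\frac{\kappa L'^2}{\kappa'L^2}\,\frac{d}{2^j(d-j)}\,\|u_1-u_0\|_2^2.\tag{11}$$
The next lemma is proved in Appendix B. Both it and (11) remain valid with $u_2$ in place of $u_1$.

**Lemma 5.4.**

*(a) If $\theta<1$, the total variation distance between $\mathbb P_{f_{\mathbf 0}}^{\otimes n}$ and $M^{-1}\sum_{|\omega|=1}\mathbb P_{f_\omega}^{\otimes n}$ tends to zero.*

*(b) Let $0<\gamma'<1$ and $1\le\theta<(1+\sqrt{\gamma'})^2$. Draw the $\omega_i$ independently, with $\mathbb P(\omega_i=1)=M^{\gamma'-1}$, and then draw $n$ points from $f_\omega$. Uniformly over estimators, the probability of guessing $|\omega|$ tends to zero.*

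#### 5.3.4 Assembling the ingredients

Take for $a$ a minimizer in (4). By (9) and (11), the auxiliary parameters can be chosen so that $\theta$ is arbitrarily close to
$$\theta_0=\frac{d}{2^j(d-j)}\,TI.$$

*Theorem 4.2(1).* Here $j=0$ and $\theta_0=TI$. If $\gamma=0$, we can arrange that $\theta<1$. By Lemma 5.4(a), a unimodal member of the class is then asymptotically indistinguishable from a mixture of bimodal members. Hence $\liminf\mathcal R_n\ge1/2$.

Now let $\gamma>0$. Since the classes are nested, we may increase $T$ so that $1<TI<(1+\sqrt\gamma)^2$. Choose the parameters and $\gamma'\in(0,\gamma)$ with $1<\theta<(1+\sqrt{\gamma'})^2$. Under the prior of Lemma 5.4(b), Markov's inequality gives
$$\mathbb P(1+|\omega|>K_n)\le M^{\gamma'}/K_n\to0.$$
So $f_\omega\in\mathcal F_n$ with probability tending to one. Since $k(f_\omega)$ determines $|\omega|$, we obtain $\mathcal R_n\to1$.

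*Theorem 4.3 and Proposition 4.4(1).* The number of modes is unrestricted, so the same argument applies whenever $\theta_0<4$. For $d=1$, this condition reads $T<4/I$. For $j=d-1$, it reads $T<2^{d+1}/(dI)$.

*Proposition 4.4(2).* Use $u_2$, $j=0$, and a minimizer $a$ in the definition of $J$, which again lies in $(0,c)$. Then $\theta$ can be made arbitrarily close to $TJ<1$, and Lemma 5.4(a) applies. ∎

## 6 An explicit illustration

For piecewise Lipschitz densities on the line, that is $d=\alpha=1$,
$$I_s(a)=\frac23a^3,\qquad I_r(a)=\frac{1+c}{3c}(c-a)^3,\qquad I=\frac{c^3}{3}\Big(\frac1{\sqrt2}+\sqrt{\frac c{1+c}}\Big)^{-2}.$$
In terms of the prominence $\delta=Ch_0$ used in [13], Theorem 4.3 places the transition at
$$\delta^*=\left[4\kappa L\Big(1+\sqrt{\frac{2C}{L+C}}\Big)^2\,\frac{\log n}{n}\right]^{1/3}.$$
The usual construction, an isolated bump on a flat background, corresponds to $a=c$. It gives only $(4\kappa L\log n/n)^{1/3}$. It therefore underestimates the necessary sample size by the factor $(1+\sqrt{2C/(L+C)})^2$, which approaches four as $C$ approaches $L$.

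## 7 Discussion

In the settings of Theorems 4.2 and 4.3, the threshold of [13] is a sharp transition, and no procedure can improve its constant. Knowing the separation, the prominence or the bound $K_n$ in advance brings no first-order gain.

Some cases remain open. For $d\ge2$ with jumps or boundary modes, we prove lower bounds only. For $d=1$, our construction uses many permanent modes, so it does not determine the constant when the number of modes is restricted. Finally, the procedure requires $L$ and $\alpha$, and we do not give an efficient algorithm for computing $\hat g$. It would be interesting to know whether a thresholded persistence diagram can attain the same constant.

## Appendix A. Proof of Lemma 5.2

Fix a window $W$. The functions supported on $W$ and constant on each cell form a subspace of $L^2$ of dimension $q^{2d}$. Its unit sphere has a $(1/\log n)$-net $\mathcal U$ with
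$$|\mathcal U|\le(3\log n)^{q^{2d}}=\exp\big(o(\sqrt{\log n})\big).$$
This net satisfies
$$\max_{u\in\mathcal U}\langle\hat f-\Pi f,u\rangle\ge(1-1/\log n)\,\|\hat f-\Pi f\|_{L^2(W)}.$$

Let $X_1,\dots,X_n$ be the sample. For $u\in\mathcal U$, the inner product equals $n^{-1}\sum_i(u(X_i)-\mathbb Eu(X_i))$. Each summand has variance at most $\|f\|_\infty\in[1,\bar\kappa]$, and absolute value at most $2w^{-d/2}$.

Let $t^2$ be the bound in the lemma. Since $|\mathcal W|\le w^{-d}$, we have $t=O(\sqrt{\log n/n})$, and so $w^{-d/2}t=o(1/\log n)$. By Bernstein's inequality and a union bound, the probability of failure is at most
$$|\mathcal W|\,|\mathcal U|\exp\Big(-\big(1-O(1/\log n)\big)\big(\log|\mathcal W|+\sqrt{\log n}\big)\Big)=\exp\big(-(1-o(1))\sqrt{\log n}\big).\qquad∎$$

## Appendix B. Proof of Lemma 5.4

**Poissonization.** Let $n'=(n+n^{2/3})/\min_\omega\int F_\omega$, so that $n'\sim n$. A Poisson process of intensity $n'F_\omega$ has at least $n$ points with probability tending to one, uniformly in $\omega$. On that event, $n$ of its points chosen at random form an independent sample from $f_\omega$. It therefore suffices to prove both statements for the Poisson process.

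The restrictions $Y_i$ of the process to the sites are independent, and the remainder carries no information about $\omega$. Let $P_{i,0}$ and $P_{i,1}$ be the two possible laws of $Y_i$. Put $\Lambda_i=\log(dP_{i,1}/dP_{i,0})$ and $\varphi_i(t)=\log\mathbb E_0e^{t\Lambda_i}$.

On the sites, $F_{\mathbf 0}$ and $F_{\mathbf 1}$ tend uniformly to $\kappa'$. Expand (2) and its derivatives in $t$ to second order in $F_{\mathbf 1}/F_{\mathbf 0}-1$, and use (11). For fixed $t$, uniformly in $i$, this gives
$$\varphi_i(t)=(t(t-1)\theta+o(1))\log M,\quad\varphi_i'(t)=((2t-1)\theta+o(1))\log M,\quad\varphi_i''(t)=O(\log M).\tag{12}$$

**Part (a).** We use the usual argument for one perturbation at an unknown site, as in [10, 17]. The likelihood ratio of the mixture is $M^{-1}\sum_ie^{\Lambda_i}$. Choose $t\in(1,2]$ with $t\theta<1$. By the von Bahr–Esseen inequality and (12),
$$\mathbb E_0\Big|\frac1M\sum_i(e^{\Lambda_i}-1)\Big|^t\le2M^{-t}\sum_i(e^{\varphi_i(t)}+1)=M^{-(t-1)(1-t\theta)+o(1)}\to0.$$
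So the total variation distance tends to zero.

**Part (b).** Put $\pi=M^{\gamma'-1}$, which is at most $1/2$ for large $n$. Let $\xi_i$ be the total mass of the measure $\min\{(1-\pi)P_{i,0},\ \pi P_{i,1}\}$. Then
$$\xi_i\ge\tfrac12\,\mathbb E_0\min(1,\pi e^{\Lambda_i}).$$
Take $t=(\theta+1-\gamma')/(2\theta)\in(0,1)$. Let $\mathbb E_t$ denote expectation under the law $e^{t\Lambda_i-\varphi_i(t)}P_{i,0}$. By (12), under this law $\Lambda_i+\log\pi$ has mean $o(\log M)$ and variance $O(\log M)$. The inequality $\min(1,x)\ge x^te^{-|\log x|}$ and Jensen's inequality give
$$\xi_i\ge\tfrac12\pi^te^{\varphi_i(t)}\exp\big(-\mathbb E_t|\Lambda_i+\log\pi|\big)=M^{-t^2\theta+o(1)}.$$
The condition $t^2\theta<1$ is equivalent to $(\sqrt\theta-1)^2<\gamma'$, which holds by assumption. Hence $\sum_i\xi_i\to\infty$.

The joint law of $(\omega_i,Y_i)$ dominates the product of counting measure on $\{0,1\}$ with the minimum measure above. We can therefore introduce indicators $\zeta_i$, independently across sites, such that $\mathbb P(\zeta_i=1)=2\xi_i$ and, given $\zeta_i=1$, the bit $\omega_i$ is a fair coin independent of $Y_i$. The sum $G=\sum_i\zeta_i$ tends to infinity in probability.

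Now reveal the whole process, all the $\zeta_i$, and every $\omega_i$ with $\zeta_i=0$. Given this information, $|\omega|$ is a known integer plus a $\operatorname{Binomial}(G,1/2)$ variable. Any guess is then correct with conditional probability $O((1+G)^{-1/2})$, and the expectation of this bound tends to zero. ∎
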